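# What convolutional generators without upsampling can represent and recover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Un-trained convolutional networks represent images with few parameters. The existing explanation relies on upsampling, yet in experiments networks without upsampling also compress well. We determine which images such networks represent concisely. A depth-$d$ generator with i.i.d. input needs $(4R(D)+o(1))\,n/(d\log_2 n)$ parameters to fit a given $n$-pixel image with mean squared error $D$, as $n\to\infty$ and then $d\to\infty$. Here $R$ is Shannon's rate-distortion function of the image's own patch statistics. The formula is the same for parameterized filters and for one fixed smoothing filter. These networks thus exploit local redundancy optimally, but they cannot exploit global structure. A single edge or ramp costs on the order of $n/(d^3\log n)$ parameters. Guaranteeing its recovery takes on the order of $n/d^2$ compressive measurements, even with the best choice of the number of channels.

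## 1 Introduction

We study how many parameters an un-trained convolutional network $G$ needs to represent a given image $x\in[0,1]^n$, in the sense that some weights $C$ achieve
$$\|G(C)-x\|_2^2\le Dn. \tag{1}$$
We also ask how many linear measurements it then takes to recover $x$. The input of the network is random and frozen, and only the weights are fitted.

Heckel and Hand [HH19] introduced the deep decoder, a network of this kind built from upsampling and pixelwise operations. They remarked that with the upsampling removed, it would fit a random permutation of the pixels as easily as the image itself [HH19, Sec. 6.2]. Heckel [Hec19] then compared four architectures. Two of them, numbered iii and iv, convolve but never upsample. All four turned out to be competitive with wavelet thresholding. The explanation offered in [Hec19, Prop. 1] is that a one-dimensional network with upsampling represents a piecewise linear signal with $s$ pieces using $O(s)$ non-zero parameters. This does not apply to architectures iii and iv. What property of an image do they exploit?

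The closest answers we know concern networks without spatial structure. Perceptrons with random inputs have been analyzed as lossy codes for memoryless sources by the replica method [HKN02; MO06]. The capacity of fully connected ReLU networks to memorize arbitrary labels is studied in [BMM98; Bar+19; VYS22; YY26]. For convolutional generators with random weights, Cheng et al. [Che+19] showed that the output is asymptotically a stationary Gaussian process. In compressive sensing, [LS20; KKP20] prove worst-case lower bounds for specially constructed generators. None of these results gives the cost of a specific image.

Our contributions are the following.

- We find the asymptotic number of parameters that architectures iii and iv need for an individual image, including the constant. It is determined by the rate-distortion function of the image's patches, in the spirit of Ziv's theory of individual sequences [Ziv80].
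- We show that [Hec19, Prop. 1] has no analogue without upsampling. Even one linear piece requires a nearly linear number of parameters, and we find the exact order.
- We show that for such images, recovery is guaranteed up to an undersampling factor of order $d^2$, the area of the receptive field, and not beyond.

The lower bounds extend the permutation remark of [HH19] from pixels to tiles and combine it with the counting method of [BMM98]. The upper bounds build a vector quantizer inside the generator. They use bit extraction [BMM98; Bar+19], standard hashing with fingerprints, and random inputs as identifiers, as in graph networks [Abb+21].

All results are asymptotic and concern the range of the generator. The constructions use large, precisely chosen weights, and we make no claim about the weights that gradient descent finds.

## 2 Convolutional generators without upsampling

Images have $n=L^2$ pixels and convolutions are circular. Distances between pixels are in the maximum norm, $\log$ has base two, and $[r]=\{0,\dots,r-1\}$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

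The input $B_0$ consists of the first $k$ channels of an array of i.i.d. variables with a fixed bounded density, for example uniform or Gaussian. Writing $B_i(p)\in\mathbb R^k$ for layer $i$ at pixel $p$, the generator is
$$B_i=\mathrm{cn}\Big(\mathrm{relu}\Big(\sum_{t\in\mathcal T_i}C_{i,t}\,B_{i-1}(\cdot-t)\Big)\Big),\quad i=1,\dots,d,\qquad G(C)=\mathrm{sigmoid}(c^TB_d).$$
The normalization $\mathrm{cn}$ subtracts from each channel its empirical mean, divides by the square root of its empirical variance plus a small constant, and adds a free parameter. The filters are $4\times4$. We take $\mathcal T_i=\{-1,0,1,2\}^2$ if $d-i$ is odd and $\mathcal T_i=\{-2,-1,0,1\}^2$ otherwise. Any other alignment only translates the input. Following [Hec19], we consider:

- **iii) Fixed filters.** Here $C_{i,t}=\kappa_tC_i$, where $\kappa=\frac1{16}(1,3,3,1)^T(1,3,3,1)$ and $C_i\in\mathbb R^{k\times k}$ is free. We set $\tau=1$.
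- **iv) Parameterized filters.** All matrices $C_{i,t}\in\mathbb R^{k\times k}$ are free. We set $\tau=16$.

The number of parameters is $N=d(\tau k^2+k)+k$. We write $\mathcal G$ for the range of $G$, a random set that grows with $k$. Let $N^*(x,D)$ be the smallest $N$, at the given depth, for which (1) is solvable.

The normalization multiplies each channel by a positive number and adds an arbitrary constant, and the next layer can absorb the factor. Hence $\mathcal G$ does not change if $\mathrm{cn}$ is replaced by the addition of a free constant to each channel. We use this parameterization throughout. Reserving one constant channel then provides biases for layers $2,\dots,d$ and for the output.

## 3 Image representations without upsampling

### 3.1 Patch statistics determine the number of parameters

Consider a deterministic sequence of images $x$ of growing size. We say that its *patch statistics converge* if, for every $M$, the law of an $M\times M$ patch at a uniformly random position converges weakly to some $\mu_M$. Examples are almost every sample of a stationary ergodic field, and mosaics of finitely many such textures. Every sequence of images has a subsequence with this property.

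For a law $\nu$ on $[0,1]^{M\times M}$, define
$$\mathcal R(\nu,D)=\min\big\{I(X;Y):\ X\sim\nu,\ Y\in[0,1]^{M\times M},\ \mathbb E\|X-Y\|_2^2\le M^2D\big\},$$
$$R_M(D)=\mathcal R(\mu_M,D)/M^2,\qquad R(D)=\lim_{M\to\infty}R_M(D)=\inf_MR_M(D).$$
The limit equals the infimum by subadditivity, since the $\mu_M$ are the marginals of a stationary field. We use two further standard facts. The functions $R_M$ and $R$ are finite and convex, hence continuous, on $D>0$. Moreover, $\mathcal R(\nu,D)$ is weakly lower semicontinuous in $\nu$, by compactness and the lower semicontinuity of mutual information.

**Theorem 1.** *Consider architecture iii or iv and a sequence of images whose patch statistics converge. Let $D,\epsilon>0$.*

*(a) For every fixed depth $d$, w.h.p.*
$$N^*(x,D)\ge(4R(D)-\epsilon)\,\frac{n}{(d+1)\log n}.$$

*(b) For every sufficiently large fixed depth $d$, w.h.p.*
$$N^*(x,D)\le(4R(D)+\epsilon)\,\frac{n}{d\log n}.$$

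The proofs are in the appendix. A parameter can carry about $\frac14d\log n$ bits, and the theorem says that the generator spends these bits as well as an optimal code for the patch statistics. Part (a) does not follow from Shannon's converse, because the image is not random. It applies equally to a pseudorandom texture produced by a short program.

Fixing the filters costs nothing to first order. A network whose only spatial operation is a symmetric blur exploits every kind of local redundancy, including that of oriented and high-frequency textures. Smoothness plays no special role.

### 3.2 A single edge is expensive

Now let $x(p)=f(p/L)$, where $f\colon[0,1]^2\to[0,1]$ is Riemann integrable, for example piecewise linear. Then $\mu_1$ is the law of $f$ at a uniform point, that is, the histogram of gray values. Denote its variance by $V$. The limiting patches are constant, so $R(D)=0$ and Theorem 1 leaves the order of $N^*$ open.

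**Theorem 2.** *Consider architecture iii or iv, and let $x(p)=f(p/L)$, $0<D<V$ and $\epsilon>0$.*

*(a) For every depth $d=n^{o(1)}$, fixed or growing, w.h.p.*
$$N^*(x,D)\ge(4R_1(D)-\epsilon)\,\frac{n}{(d+1)(3d+1)^2\log n}.$$

*(b) There is an absolute constant $C_1$ such that, for every sufficiently large fixed $d$, w.h.p.*
$$N^*(x,D)\le C_1\log(1/D)\,\frac{n}{d^3\log n}.$$

Since $R_1(D)>0$ for $D<V$, the order is $n/(d^3\log n)$. The number of pieces of $f$ enters neither bound. For the ramp $f(u)=u_1$, the Shannon lower bound gives $R_1(D)\ge\frac12\log\frac1{2\pi eD}$, so for small $D$ the two bounds agree up to an absolute constant. Part (a) covers the depth $d\asymp\log n$ used in [Hec19, Prop. 1].

## 4 Compressive sensing

Suppose we observe $Ax$, where $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries and is independent of $B_0$. Guarantees such as [Bor+17] and [Hec19, Thm. 1] say that every image in the range that nearly fits the measurements is close to $x$. Without upsampling, this requires on the order of $n/d^2$ measurements for each individual image of Section 3.2.

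**Theorem 3.** *Consider architecture iii or iv, and let $x(p)=f(p/L)$ and $0<\epsilon<\sqrt V$. There are constants $c_\epsilon,C_\epsilon>0$, depending only on $\epsilon$, such that the following holds.*

*(a) Let the depth $d$ and the number of channels $k$ be arbitrary functions of $n$. Suppose that $m\to\infty$ and $m\le c_\epsilon n/d^2$. Then w.h.p. either $\mathcal G$ contains no image within distance $\epsilon\sqrt n$ of $x$, or it contains an image $y$ with*
$$\|Ay-Ax\|_2\le5\epsilon\sqrt n\qquad\text{and}\qquad\|y-x\|_2\ge(\sqrt{2V}-3\epsilon)\sqrt n .$$

*(b) Let $d$ be fixed and sufficiently large, and let $m\ge C_\epsilon n/d^2$. Then for a suitable $k$, w.h.p. $\mathcal G$ contains an image within distance $\epsilon\sqrt n$ of $x$, and*
$$\|y-x\|_2\le2\|Ay-Ax\|_2+5\qquad\text{for all }y\in\mathcal G .$$

In the regime of part (a), no number of channels works. Either the generator cannot represent $x$, or it also represents an image that nearly fits the data and, for small $\epsilon$, is further from $x$ than a flat gray image is. The theorem does not say which of these near-fits a particular algorithm returns.

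For comparison, an image that is half black and half white has two non-zero Haar coefficients when $L$ is a power of two. So $\ell_1$-minimization recovers it from $O(\log n)$ measurements.

## A Proof of Theorems 1(a) and 2(a)

Let $\mathcal G_J$ be obtained from $\mathcal G$ by rounding all pixel values up to multiples of $1/J$.

**Lemma 1.** *If $N\le n$, then $|\mathcal G_J|\le\Pi$ for every input, where*
$$\log\Pi=d+1+\frac{d+1}2N\log\frac{2en}k+N\log\frac{2e(d+1)nJ}{N}.$$

In particular, for fixed $J$, $d=n^{o(1)}$ and $N=n^{1-o(1)}$, we have $k=n^{1/2-o(1)}$ and
$$\log\Pi\sim\tfrac{d+1}4\,N\log n.\tag{2}$$

Given $M$, put $r=M+3d$ and $P=\lfloor L/r\rfloor^2$. The *grid with offset* $o\in[r]^2$ consists of the $P$ tiles of side $M$ with corners in $o+r\,[\lfloor L/r\rfloor]^2$. Let $\nu_o$ be the empirical law of the restrictions $x_1,\dots,x_P$ of $x$ to these tiles.

For given weights, the output on a tile is a function of the input on a window of side $r$. This function is the same for all tiles, and the windows are disjoint. Hence:

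> **(S)** Permuting the contents of the windows preserves the law of the input, and it permutes the tiles of all images in $\mathcal G$ in the same way.

**Lemma 2.** *Let $N\le n$. The probability that some $y\in\mathcal G_J$ has mean squared error at most $D$ on the grid with offset $o$ is at most $\Pi\,(P+1)^{J^{M^2}}\,2^{-P\mathcal R(\nu_o,D)}$.*

*Proof of Theorem 1(a).* Put $R_-=R(D)-\epsilon/4$, which we may assume positive. Take the largest $k$ with $N\le4R_-n/((d+1)\log n)$. By (2), $\log\Pi\sim R_-n$. Choose $D_1>D$ with $R(D_1)>R_-$, and then $M$ and $J$ so large that
$$\big(\sqrt D\,r/M+1/J\big)^2<D_1,\qquad M^2R(D_1)-2\log r>r^2R_-.$$
For large $n$, a solution of (1) has, after rounding, mean squared error at most $D_1$ on every grid.

Let $\bar\nu$ be the average of the $\nu_o$. For a uniform offset $O$ we have $I(X;Y)\le I(X;Y\mid O)+2\log r$, so
$$\mathcal R(\bar\nu,D_1)\le\max_o\mathcal R(\nu_o,D_1)+2\log r.$$
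Since $\bar\nu\to\mu_M$, some offset satisfies $\mathcal R(\nu_o,D_1)\ge M^2R(D_1)-2\log r-o(1)$. As $P\sim n/r^2$, the bound of Lemma 2 for this offset tends to zero. ∎

*Proof of Theorem 2(a).* Take $M=1$ and $R_-=R_1(D)-\epsilon/4$, again assumed positive. Take the largest $k$ with $N\le4R_-n/((d+1)r^2\log n)$. Then $\log\Pi\sim R_-P$ and $P=n^{1-o(1)}$. Choose $J$ and $D_1>(\sqrt D+1/J)^2$ with $R_1(D_1)>R_-$.

The $r^2$ grids are disjoint. So for large $n$, a rounded solution of (1) has mean squared error at most $D_1$ on at least one of them. Riemann integrability gives $\nu_o\to\mu_1$ uniformly in $o$. Lemma 2 and a union bound over $o$ finish the proof. ∎

*Proof of Lemma 1.* We use the following form of Warren's bound [BMM98, Lem. 1]. If $s$ polynomials in $W\le s$ variables have degree at most $\delta$, then the vector indicating which of them are positive takes at most $2(2es\delta/W)^W$ values.

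Fix the activation pattern of layers $1,\dots,i-1$. The $nk$ pre-activations of layer $i$ are then polynomials of degree at most $i$ in $W_i=i(\tau k^2+k)$ parameters. They produce at most $2(2en/k)^{W_i}$ patterns. Once all patterns are fixed, the rounded output is determined by the signs of at most $nJ$ polynomials of degree at most $d+1$ in $N$ variables, because the sigmoid is monotone. Multiply these bounds and use $\sum_iW_i\le(d+1)N/2$. ∎

*Proof of Lemma 2.* By (S), the probability is unchanged if the tiles of the output are first permuted uniformly at random. Condition on the input and take a union bound over $\mathcal G_J$. It remains to bound, for fixed tiles $y_1,\dots,y_P$, the fraction of their distinct rearrangements that have mean squared error at most $D$.

Let $\mathcal E$ be the set of those rearrangements, which we may assume non-empty. Let $(Y_1,\dots,Y_P)$ be uniform on $\mathcal E$, and let $t$ be an independent uniform index. Then $Y_t$ has the empirical law of $y_1,\dots,y_P$, whose entropy we call $H_0$. Moreover, $x_t\sim\nu_o$ and $\mathbb E\|x_t-Y_t\|_2^2\le M^2D$. Therefore
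$$\log|\mathcal E|\le P\,H(Y_t\mid t)\le P\,H(Y_t\mid x_t)\le P\big(H_0-\mathcal R(\nu_o,D)\big).$$
The total number of rearrangements is at least $(P+1)^{-J^{M^2}}2^{PH_0}$ [CT06, Thm. 11.1.3]. ∎

## B Proof of Theorems 1(b) and 2(b)

A pixel does not know its position, but it can use its random input to look up a message stored in the weights and then broadcast that message. The next lemma makes this precise.

**Lemma 3.** *There are $\rho_0,C_0>0$, depending only on the input distribution, with the following property. Fix positive integers $d,h,q,T,\theta$ with $d\ge2h+17$, and reals $a,\gamma>0$, $\eta\in(0,1]$, $\rho\in(0,\rho_0]$ such that*
$$\gamma\,\frac{(d-2h-16)^2}{4d}>(1+\eta)\,a\,(T+\theta+1).\tag{3}$$
*Let $N\sim\gamma n/\log n$. For each $n$, fix at most $an$ disjoint squares of side $10q$ in $\{0,\dots,L-10\}^2$, and a message $\omega(p)\in\{0,1\}^T$ for each of their pixels. Then w.h.p. there is a set $F$ of pixels, called senders, with at most one in each square and none elsewhere, such that:*

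*(i) At most $(ae^{-\eta\rho q^2/4}+o(1))\,n$ squares contain no sender.*

*(ii) With $e_\omega$ the unit vectors of $\mathbb R^{2^T}$, let*
$$\Phi(p)=\sum_{s\in F}K(p-s)\,e_{\omega(s)},\qquad K(u)=\binom{6h}{3h+u_1}\binom{6h}{3h+u_2}.$$
*For every $\psi\colon\mathbb R^{2^T}\to(0,1)$, some $y\in\mathcal G$ equals $\psi(\Phi(p))$ at all pixels $p$ except for a fraction of at most*
$$(4d+1)^2\rho^2\big(C_0+2^{1-\theta}/a\big)+o(1).\tag{4}$$

We prove the lemma in Section B.1 and first derive the theorems from it.

*Proof of Theorem 2(b).* Let $q=\lfloor d/40\rfloor$ and $h=M=10q$. Cover all but $o(n)$ pixels by disjoint squares of side $M$, so that $a=M^{-2}$. Let $\omega(p)$ encode a number in $(0,1)$ within $\sqrt D/4$ of $x(p)$, which takes $T=O(\log(1/D))$ bits.

Set $\eta=1$ and $\rho=4\ln(8/D)/q^2$. The squares without a sender cover at most a fraction $D/8+o(1)$ of the pixels. The main term of (4) is $O(\ln^2(8/D))\,(C_0d^{-2}+2^{-\theta})$. It is at most $D/8$ for some $\theta=O(\log(1/D))$ and all large $d$. Condition (3) then holds with $\gamma=O(\log(1/D)/d^3)$. All implied constants are absolute.

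Let $\psi$ return the number encoded by the first message whose coordinate is non-zero. A pixel whose square has a sender then outputs the rounded value of some pixel within distance $3M$. Since $f$ is Riemann integrable, this is within $\sqrt D/2$ of its own value for all but $o(n)$ pixels. The mean squared error is at most $D/4+D/8+D/8+o(1)$. ∎

*Proof of Theorem 1(b).* We may assume that the images have finitely many gray levels. Indeed, round them with error at most $\zeta$, using cut points that are not atoms of $\mu_1$. The patch statistics still converge, and by data processing the new rate-distortion function at $(\sqrt D-\zeta)^2$ is at most $R((\sqrt D-2\zeta)^2)$. Fitting the rounded image with error $(\sqrt D-\zeta)^2$ solves (1), and $R$ is continuous.

Fix $0<D'<D$, put $R'=R(D')$, and fix $\eta\in(0,1/8)$ with $D'+2\eta<D$.

**Step 1: a code for tiles.** By [LE18, Thm. 2], a source with rate-distortion value $\mathcal R$ has a prefix-free code, with a randomized encoder, that meets the expected distortion constraint and has expected length at most $\mathcal R+\log(\mathcal R+1)+7$. Apply this to $\mu_{M_0}$. At the cost of one flag bit, send a patch verbatim whenever that is shorter or the patch lies outside the support of $\mu_{M_0}$. For large $M_0$ we obtain a code with bounded lengths, expected length at most $(R'+\eta)M_0^2$, and expected squared error at most $D'M_0^2$.

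For $M$ much larger than $M_0$, cut the image into adjacent tiles of side $M$, and discard those within distance $6M$ of the border. In each tile, choose a uniform offset in $[M_0]^2$. Encode this offset, followed by the complete $M_0$-patches of the corresponding partition of the tile, and reconstruct the leftover pixels as $1/2$. The resulting strings form a prefix-free set. Their lengths are at most $c_1M^2$, with $c_1$ independent of $M$.

Every $M_0$-patch inside a tile is encoded with probability $M_0^{-2}$, and the tiles are encoded independently. By the convergence of the patch statistics and Chebyshev's inequality, for large $M$ and then large $n$ some outcome has total length at most $(R'+2\eta)n$ and total squared error at most $(D'+\eta)n$. Fix such an outcome.

**Step 2: sending the strings.** Fix an integer $g\ge4$ with $g^2\ge c_1/\eta+1$, and set
$$q=\Big\lfloor\frac{\eta d}{10g}\Big\rfloor,\quad M=10gq,\quad h=2M,\quad T_0=\lceil\eta M^2\rceil,\quad\rho=d^{-3/2},\quad\theta=\lceil2\log d\rceil.$$
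Divide each tile into $g^2$ squares of side $10q$. List them in a fixed order that begins with the lower left, lower right and upper left corners. Cut the string of the tile into chunks of $T_0$ bits, padding with zeros so that there are at least three chunks, and assign the chunks to the first squares in the list. The message of a pixel $p$ in such a square consists of the chunk and of $p\bmod16M$. Thus $T=T_0+O(\log d)$.

The number of squares used is at most $(R'+2\eta)n/T_0+3n/M^2\le an$, where $a=(R'+6\eta)/T_0$. For large $d$, condition (3) holds with
$$\gamma=\frac4d\cdot\frac{(1+\eta)(R'+7\eta)}{(1-4\eta)^2}.\tag{5}$$
Call a pixel of a retained tile *served* if every used square of that tile contains a sender. Since $aM^2=O(1)$ and $\rho q^2\asymp\sqrt d$, the bound from (i) on the fraction of unserved pixels tends to zero as $d\to\infty$. The main term of (4) is $O(1/d)$.

**Step 3: decoding.** We claim that if $p,p'$ are served and $\Phi(p)=\Phi(p')$, then $p'-p\in16M\mathbb Z^2$ and their tiles have the same string.

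The kernel $K$ has radius $6M$, and messages include positions modulo $16M$. So each coordinate of $\Phi$ at a given pixel comes from at most one sender. Let $s_0,s_1,s_2$ be the senders in the three corner squares of the tile of $p$. There are senders $s_i'\in s_i+16M\mathbb Z^2$ with $K(p'-s_i')=K(p-s_i)$. The shifts $s'_i-s_i$ differ by at most $13M$, so they all equal one vector $v$.

Put $p''=p'-v$ and $\phi(u)=\ln\binom{6h}{3h}-\ln\binom{6h}{3h+u}$. Then
$$\sum_{j=1}^2\phi(p''_j-s_{i,j})=\sum_{j=1}^2\phi(p_j-s_{i,j}),\qquad i=0,1,2.\tag{6}$$
The function $\phi$ is even, vanishes at zero, and has positive second differences
$$\phi(u+1)-2\phi(u)+\phi(u-1)=\ln\Big(1+\frac1{3h+u}\Big)+\ln\Big(1+\frac1{3h-u}\Big).$$
For $|u|\le h$ these lie in $[\sigma,2\sigma]$, where $\sigma=2\ln(1+1/(4h))$. By convexity, the right side of (6) is at most $2\phi(M)\le\phi(h)$. Hence all arguments in (6) lie in $[-h,h]$.

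Suppose that $\delta=p''-p\ne0$, say with $|\delta_1|\ge|\delta_2|$. The other case is symmetric and uses $s_2$ in place of $s_1$. Because $g\ge4$, the vector $\Delta=s_1-s_0$ obeys $|\Delta_1|>2|\Delta_2|$. Subtract the equations (6) for $i=0$ and $i=1$. Up to sign, the four terms belonging to coordinate $j$ combine to a sum of $|\delta_j\Delta_j|$ second differences of $\phi$ at points of $[-h,h]$. The two coordinates must cancel, so $\sigma|\delta_1\Delta_1|\le2\sigma|\delta_2\Delta_2|$. This is a contradiction, and therefore $p'=p+v$.

Every sender $s$ in the tile of $p$ has a counterpart with the same message within distance $6M$ of $p'$. That counterpart is congruent to $s+v$ and within distance $7M$ of it, so it equals $s+v$. The same holds with $p$ and $p'$ exchanged. Thus the two tiles have the same chunks, and since the strings are prefix-free, the claim follows.

By the claim, the reconstruction from Step 1 is a function of $\Phi(p)$ on the served pixels. Perturb this function slightly so that it takes values in $(0,1)$, and use it as $\psi$. For large $d$, the mean squared error is w.h.p. at most $D'+2\eta<D$. Taking $D'$ close to $D$ and $\eta$ small in (5) proves the theorem. ∎

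### B.1 Proof of Lemma 3

We need two more lemmas. The first shows that isolated pixels can run a fully connected network with nearly as many weights per layer as the generator has.

**Lemma 4.** *Let $S$ be a set of pixels at mutual distance at least $10$. Let $d-i$ and $\ell$ be even, with $1\le i\le d-\ell$. Suppose that $\chi=1_S$ and $z\chi$ are linear combinations of the channels of layer $i$. Let $\Psi$ be a fully connected network with scalar input and $\ell$ ReLU layers of width at most $\sqrt\tau(k-2)$, the last of width at most $k-2$. Then the next $\ell$ layers of the generator can compute channels that equal $\Psi(z(s))$ at each $s\in S$ and vanish elsewhere.*

The second is a version of the bit extraction of [Bar+19], in the form we need.

**Lemma 5.** *Fix integers $\ell\ge14$ and $T',\Theta\ge1$, and a map $\varphi$ from $\{0,1\}^{T'}\times[\Theta]$ to non-negative vectors of a fixed dimension. There are integers $Q=Q(w)$ with*
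$$QT'\sim\binom{\ell-12}2w^2\log w$$
*such that the following holds for large $w$. For $z\in[0,1)$, write $\lfloor Q\Theta z\rfloor=\alpha(z)\Theta+\vartheta(z)$ with $\vartheta(z)\in[\Theta]$. For every table $W\colon[Q]\to\{0,1\}^{T'}$ and every finite set of inputs in $[0,1)$, there is a fully connected network with $\ell$ ReLU layers of width at most $w$ whose last layer equals $\varphi(W(\alpha(z)),\vartheta(z))$ on these inputs.*

We repeatedly use that, on a finite set, a step $1[z\ge t]$ is exactly the difference of two steep ReLUs.

**Markers.** Choose $d_0\in\{2,3\}$ with $d-d_0$ even, and put $\ell=d-d_0-2h\ge14$. Let $Z$ be the first input channel convolved $d_0$ times with $\kappa$. Since $u=\mathrm{relu}(u)-\mathrm{relu}(-u)$, affine functions of $Z$ are available as pre-activations in layer $d_0$.

Values of $Z$ at mutual distance at least $10$ are independent. Each value has a continuous density, being a sum of several independent variables with bounded densities. Two values at distinct pixels are linearly independent forms in the input, so they have a bounded joint density.

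For small $\rho_0$ we can therefore choose a half-open interval $\mathcal I$ of length $O(\rho)$ with $\Pr[Z(p)\in\mathcal I]=\rho$, on which the density varies by at most a factor of two. Call $p$ a *marker* if $Z(p)\in\mathcal I$. Let $z(p)$ be the affine rescaling of $Z(p)$ that maps $\mathcal I$ to $[0,1)$. The marker indicator $1[z\ge0]-1[z\ge1]$ and its product with $z$, which is $\mathrm{relu}(z)-\mathrm{relu}(z-1)-1[z\ge1]$, are linear combinations of six channels of layer $d_0$.

Take $Q$ from Lemma 5 with $w=\sqrt\tau(k-2)$, $T'=T+\theta+1$ and $\Theta=2^\theta$. Since $w^2\log w\sim\gamma n/(2d)$, condition (3) gives $Q\ge(1+\eta)an$ for large $n$. Each marker has an *address* $\alpha(z(p))$ and a *tag* $\vartheta(z(p))$.

**Senders.** Visit the squares one after another. In each, inspect the $q^2$ pixels of $10\mathbb Z^2$. If one of them is a marker whose address no earlier sender has, make the first such pixel a sender.

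At least a fraction $\eta/2$ of the addresses is always free. Given the past, each inspected pixel thus qualifies independently with probability at least $\eta\rho/4$. The number of squares without a sender is dominated by a binomial variable with parameters $\lfloor an\rfloor$ and $e^{-\eta\rho q^2/4}$. This proves (i).

At the address of each sender $s$, store a bit $1$, the tag of $s$, and $\omega(s)$. Set all other table entries to zero. Let $\varphi$ return the unit vector of the stored message if the first bit is $1$ and the stored tag equals its second argument. Otherwise let it return zero.

**Defects.** Let $E$ be the set of markers that lie within distance $9$ of another marker, or share both address and tag with another marker. The bounded joint density handles close pairs and independence handles distant pairs, which gives
$$\mathbb E|E|\le C_0\rho^2n+n^2\rho\cdot\frac{2\rho}{Q\Theta}\le\rho^2\big(C_0+2^{1-\theta}/a\big)n.$$
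Changing one input entry changes at most $100$ values of $Z$, and changing one value of $Z$ changes $|E|$ by at most $19^2+2$. By the bounded differences inequality, $|E|\le\mathbb E|E|+o(n)$ w.h.p.

**The network.** Suppose first that the markers in $E$ are erased from layer $d_0$. Apply Lemmas 4 and 5 to the remaining markers. Such a marker passes the tag test if and only if it is itself a sender. So layer $d_0+\ell$ holds $e_{\omega(s)}$ at each $s\in F\setminus E$ and zero elsewhere.

The last $2h$ convolutions with $\kappa$ compose to a multiple of $K$, and the ReLUs between them leave non-negative channels unchanged. At pixels further than $2d$ from $E$, the pre-activations of layer $d$ can thus be arbitrary affine functions of $\Phi(p)$. The number of possible values of $\Phi(p)$ is bounded independently of $n$. Choose a linear functional that separates these values, and interpolate $\mathrm{sigmoid}^{-1}\circ\psi$ along it with boundedly many channels.

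Finally, restoring the erased markers changes the output only within distance $2d$ of $E$. This proves (ii). ∎

*Proof of Lemma 4.* We use one constant channel, one gate channel and $k-2$ data channels. Let $\xi\mapsto\mathrm{relu}(U\xi+b)$ be a layer of $\Psi$, and let $\Gamma$ be sufficiently large. The state of $s\in S$ is stored on a small *footprint* around $s$, and the data channels vanish outside the footprints.

*Architecture iii.* The footprint alternates between $\{s\}$ and $s+\{0,1\}^2$. Each of its pixels holds the whole state $\xi$, and the gate is the indicator of the footprints. Convolution turns these two indicators into multiples of the tensor squares of $(1,3,3,1)$ and $(1,4,6,4,1)$, respectively.

After rescaling, the convolved gate $\lambda$ therefore equals $1$ on the next footprint and is at most $2/3$ elsewhere. Near $s$, the convolved data equal $\lambda\xi$. Take $\mathrm{relu}(3\lambda-2)$ as the new gate and $\mathrm{relu}(U(\lambda\xi)+b-\Gamma(1-\lambda))$ as the new data.

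*Architecture iv.* The footprint alternates between $s+\{0,1\}^2$ and $s+\{0,2\}^2$, and each of its four pixels holds a quarter of the state. The input and the output of $\Psi$ are held at $s$ itself. The gate remains $1_S$.

The sixteen differences $u-u'$ between a new position $u$ and an old position $u'$ are distinct, and they are exactly the offsets of the filter. Assign the block $U_{u,u'}$ to the offset $u-u'$. Add $-\Gamma+\sum_u(\Gamma+b_u)\chi(p-u)$ to the pre-activation at $p$. This computes the layer on the new footprints and zero elsewhere. ∎

*Proof of Lemma 5.* Call an affine function of the units of a layer a *register*. On a finite set of inputs, one layer can do each of the following:

- pass on a register, with one unit;
- compute a step function of a register with $b$ pieces, with $2b$ units;
- compute any function of a register that takes $b$ values, with $b$ units;
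- multiply a non-negative register $\xi$ by a binary register $\iota$, with the unit $\mathrm{relu}(\xi-\Gamma(1-\iota))$.

Let $g=\lfloor\log(w/\log^2w)/T'\rfloor$ and $b=2^{gT'}$, so that one digit in base $b$ holds $g$ table entries. Let $v=u^2$ be the largest square not exceeding $w-w/\sqrt{\log w}$. There are $\Lambda=\binom{\ell-12}2$ pairs $10\le\lambda<\lambda'\le\ell-3$. Put $Q=v^2\Lambda g$.

Read an address, in mixed radix, as indices $i,j\in[v]$, a pair $(\lambda,\lambda')$, and a position in $[g]$. Store its table entry at that position within the $(\lambda'-\lambda)$-th base-$b$ digit of entry $(j,i)$ of a matrix $U_\lambda\in[0,1)^{v\times v}$. All unused digits and matrices are zero.

Layers 1 to 5 extract the digits of $z$ in the mixed radix $(u,u,u,u,\Lambda g\Theta)$. Layers 6 and 7 compute $i^2$ and $j^2$, respectively. They also compute the position, the tag, and the indicators $\iota_t=1[\lambda=t]$ and $1[\lambda'=t]$. Layer 8 multiplies each $\iota_t$ by $i,i^2,j,j^2$. These boundedly many registers are passed on.

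Set $H_8=0$. For $9\le t\le\ell-3$, layer $t$ contains the $v$ units
$$H_{t,r}=\mathrm{relu}\Big((U_tH_{t-1})_r+\iota_{t+1}\big(1-(i-r)^2\big)-\iota_t(j-r)^2-(1-\iota_t-\iota_{t+1})\Big),\quad r\in[v].$$
The argument is affine in the previous layer. By induction, $H_{\lambda-1}$ is the $i$-th unit vector, $H_\lambda$ is $(U_\lambda)_{ji}$ times the $j$-th unit vector, and all other $H_t$ vanish.

Starting from $\xi_8=0$, the same layers compute the registers
$$\delta_t=\lfloor b\,\xi_{t-1}\rfloor,\qquad\xi_t=b\,\xi_{t-1}-\delta_t+\sum_rH_{t,r}-\iota_{t+1},$$
and pass on all $\delta_t$. Then $\xi_t=0$ for $t<\lambda$ and $\xi_\lambda=(U_\lambda)_{ji}$, so $\delta_{\lambda'}$ is the required digit.

Layer $\ell-2$ forms $\sum_t1[\lambda'=t]\,\delta_t$. The digit, the position and the tag combine linearly into one register with at most $bg\Theta$ values. Layer $\ell-1$ evaluates $\varphi$ from it, and layer $\ell$ copies the result. No layer has more than $v+O(w/\log w)\le w$ units. ∎

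## C Proof of Theorem 3

We use that, for a fixed vector $v$, we have $\|v\|_2/2\le\|Av\|_2\le2\|v\|_2$ with probability at least $1-2e^{-m/4}$.

**Part (a).** Take the grid of Appendix A with offset zero and $M=\lceil12d/\epsilon^2\rceil$, and let $\Omega$ be the union of its tiles. The assumptions imply $d=o(L)$, so $|\Omega|\ge(1-\epsilon^2)n$ for large $n$. Write $A_\Omega$ for the corresponding columns of $A$, and $x^\pi\in\mathbb R^\Omega$ for the tiles of $x$ rearranged by a permutation $\pi$.

Call two permutations $\pi,\pi'$ *far apart* if $\|x^\pi-x^{\pi'}\|_2^2\ge(2V-2\epsilon^2)n$. For fixed $\pi$ and uniform $\pi'$, Riemann integrability and $V\le1/4$ give
$$\mathbb E\|x^\pi-x^{\pi'}\|_2^2=(2V+o(1))|\Omega|\ge(2V-\epsilon^2)n.$$
A transposition changes this squared distance by at most $2M^2$, and $P\le n/M^2$. By Azuma's inequality, the fraction of $\pi'$ that are not far from $\pi$ is at most $\exp(-\epsilon^4n/(8M^2))$.

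Call $\pi$ *fitted* if $\|A_\Omega x^\pi\|_2\le2\sqrt n$ and some $y\in\mathcal G$ satisfies
$$\|y_\Omega-x^\pi\|_2\le\epsilon\sqrt n,\qquad\|A_\Omega(y_\Omega-x^\pi)\|_2\le2\epsilon\sqrt n.\tag{7}$$
Call $\pi$ *identifiable* if it is fitted and no fitted $\pi'$ far from $\pi$ has $\|A_\Omega(x^\pi-x^{\pi'})\|_2\le\epsilon\sqrt n$.

Partition the ball of radius $2\sqrt n$ in $\mathbb R^m$ into at most $(9/\epsilon)^m$ sets of diameter at most $\epsilon\sqrt n$. Two identifiable permutations whose measurements fall into the same set are not far apart. So for every input and every $A$, the fraction of identifiable permutations is at most
$$(9/\epsilon)^m\exp\big(-\epsilon^4n/(8M^2)\big)\le e^{-m},$$
provided $c_\epsilon$ is small enough.

By (S), and because the blocks of columns of $A_\Omega$ are i.i.d., all permutations have the same probability of being identifiable. Hence the identity is identifiable with probability at most $e^{-m}$.

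Now suppose that $\mathcal G$ contains an image within distance $\epsilon\sqrt n$ of $x$. This image can be chosen independently of $A$. Outside an event of vanishing probability, the identity is therefore fitted but not identifiable. So there is a fitted $\pi$, far from the identity, with $\|A_\Omega(x^\pi-x_\Omega)\|_2\le\epsilon\sqrt n$.

Choose such a $\pi$, and a corresponding $y$ as in (7), using only $B_0$ and $A_\Omega$. The remaining columns of $A$ are independent of $y$, and $\|(y-x)_{\Omega^c}\|_2\le\epsilon\sqrt n$. Thus w.h.p.
$$\|A(y-x)\|_2\le\|A_\Omega(y_\Omega-x^\pi)\|_2+\|A_\Omega(x^\pi-x_\Omega)\|_2+\|A_{\Omega^c}(y-x)_{\Omega^c}\|_2\le5\epsilon\sqrt n.$$
On the other hand,
$$\|y-x\|_2\ge\big(\sqrt{2V-2\epsilon^2}-\epsilon\big)\sqrt n\ge(\sqrt{2V}-3\epsilon)\sqrt n.$$

**Part (b).** This is the net argument of [Bor+17], with Lemma 1 supplying the net. Take the largest $k$ for which $N$ obeys the bound of Theorem 2(b) with $D=\epsilon^2$. Then w.h.p. $\mathcal G$ contains an image within distance $\epsilon\sqrt n$ of $x$. Lemma 1 with $J=n$ gives
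$$\log|\mathcal G_n|=O(dN\log n)=O\big(\log(1/\epsilon)\,n/d^2\big).$$
For $C_\epsilon$ large enough, a union bound shows that w.h.p. $\|\tilde y-x\|_2\le2\|A(\tilde y-x)\|_2$ for all $\tilde y\in\mathcal G_n$. Also $\|A\|_F\le2\sqrt n$ w.h.p. Every $y\in\mathcal G$ lies within distance $n^{-1/2}$ of its rounded version $\tilde y$, so
$$\|y-x\|_2\le1+2\|A(\tilde y-x)\|_2\le2\|A(y-x)\|_2+5.\qquad∎$$
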